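\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{construction}{Construction of the checkerboard}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hc}{\widehat{\chi_\omega}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Checkerboards on the torus: geometric control beyond the square root}
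\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a subset $\omega$ of the flat torus $\T^d$, let $\ell^T(\omega)$ be the least proportion of its time that a geodesic of length $T$ spends in $\omega$. For random checkerboards of mesh $1/n$ and density $\eps$, this quantity is known to tend to $\eps$. We ask how close to $\eps$ it can be for the best checkerboard of mesh $1/n$ and volume at most $\eps$. For fixed $d\ge2$, $T\in(0,\infty)$ and $\eps\in(0,1)$, we prove that the gap is at least $cn^{-2/3}$. We also construct, for large $n$, checkerboards whose gap is at most $n^{-1/2-\kappa}$, where $\kappa>0$ is a small absolute constant. Thus the order $n^{-1/2}$, which limits both independent colourings and the two-sided discrepancy of segments, can be beaten by a power of $n$. For $d=2$ and $T=\infty$, we show that the optimal gap is of order $1/n$, up to a factor $(\log n)^{3/2}$.
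\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Let $d\ge2$, and let $\Gamma$ be the set of unit speed geodesics of $\T^d=\R^d/\Z^d$. For a Borel set $\omega$ with indicator function $\chi_\omega$, and for $T>0$, put
\[
m^T_\g(\omega)=\frac1T\int_0^T\chi_\omega(\g(t))\dd t,\qquad \ell^T(\omega)=\inf_{\g\in\Gamma}m_\g^T(\omega).
\]
For open $\omega$, the positivity of $\ell^T(\omega)$ is the Geometric Control Condition, under which waves can be observed from $\omega$ in time $T$ \cite{RT,BLR}. The value of $\ell^T$ matters too, since it governs the high frequency part of the observability constant \cite{HPT1}.

The function $T\mapsto T\ell^T(\omega)$ is superadditive. Hence $\ell^{kT}\ge\ell^T$ for integers $k\ge1$, and $\ell^\infty=\lim_{T\to\infty}\ell^T$ exists and equals $\sup_T\ell^T$. Averaging over the translates of a geodesic gives $\ell^T(\omega)\le|\omega|$. A sensor of volume $\eps$ therefore achieves at most $\eps$, and one would like to know how much is lost when it has to be built at a finite resolution.

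\subsection*{Origin of the problem}

H\'ebrard and Humbert \cite{HH} studied the computation of $\ell^\infty$ for finite unions of squares. Humbert, Privat and Tr\'elat \cite{HPT2} considered the random set $\omega^n_\eps$ in which each cell of a grid of mesh $1/n$ is kept independently with probability $\eps$. They proved that $\ell^T(\omega_\eps^n)\to\eps$ in probability when $d=2$, and Gohier \cite{G} extended this to all dimensions.

This convergence is slower than $n^{-1/2}$. Indeed, $\ell^T(\omega_\eps^n)$ is at most the proportion of black cells in each of $n^{d-1}$ independent rows. By the central limit theorem,
\begin{equation}\label{random}
\sqrt n\,\big(\eps-\ell^T(\omega^n_\eps)\big)\longrightarrow+\infty\quad\text{in probability}\qquad(0<\eps<1,\ 0<T\le\infty).
\end{equation}

There is a reason to expect the same barrier for all colourings. Kolountzakis \cite{K} proved that every black and white colouring of the unit square with mesh $1/n$ has a chord whose black and white lengths differ by at least $cn^{-1/2}$. He also showed that a random colouring achieves $O(\sqrt{\log n/n})$ on all segments. However, his lower bound is an $L^2$ estimate and does not say which colour is in excess, whereas $\ell^T$ only detects a lack of black. An $L^1$ estimate would give the sign, but Iosevich and Kolountzakis \cite{IK} observed that the $L^1$ discrepancy can be as small as $(\log n)/n$.

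\subsection*{Presentation of the model}

A \emph{cell} is one of the $n^d$ closed cubes of the regular grid of mesh $1/n$ on $\T^d$. A \emph{checkerboard of order $n$} is any union of cells, which are then called black. For $T\in(0,\infty]$, we define the optimal deficit
\[
D_n^T(\eps)=\eps-\max\big\{\ell^T(\omega)\ \big|\ \omega\text{ is a checkerboard of order }n,\ |\omega|\le\eps\big\}.
\]
It measures how far the convergence theorems of \cite{HPT2,G} can be improved by any other rule for choosing the cells.

\subsection*{Main results}

\begin{theorem}\label{main}
Let $d\ge2$, $\eps\in(0,1)$ and $T\in(0,\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{low} There is an absolute constant $c>0$ such that, for all $n\ge1$,
\[
D_n^T(\eps)\ge c\,\eps(1-\eps)\,\big(n(T+1)\big)^{-2/3}.
\]
\item\label{up} Let $\kappa=10^{-8}$. For $n\ge n_0(d,\eps,T)$, there is a checkerboard $\omega$ of order $n$ such that $|\omega|\le\eps$ and
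\[
\ell^{T'}(\omega)\ge\eps-n^{-1/2-\kappa}\qquad\text{for all }T'\ge T.
\]
In particular, $D_n^T(\eps)\le n^{-1/2-\kappa}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The point of \ref{up} is that the exponent exceeds $1/2$ by an amount independent of $d$, $\eps$ and $T$. We have not optimized $\kappa$, and we do not determine the exact exponent in finite time.
\end{remark}

In the planar large-time setting of \cite{HH}, we do find the exponent. It is twice the one allowed by \eqref{random}.

\begin{theorem}\label{infinite}
Let $d=2$. There are absolute constants $c,C>0$ such that, for all $\eps\in(0,1)$ and $n\ge2$,
\[
c\,\frac{\eps(1-\eps)}n\le D_n^\infty(\eps)\le C\,\frac{(\log n)^{3/2}}n .
\]
\end{theorem}

Section \ref{seclow} proves \ref{low}. Sections \ref{secout} to \ref{secup}, together with the appendix, prove \ref{up}. Section \ref{secinf} proves Theorem \ref{infinite}. We write $x_+=\max(x,0)$, and the positive constants $c,C$ may change from line to line.

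\section{Proof of \ref{low}}\label{seclow}

Constants are absolute in this section. Let $\omega\subset\T^2$ be a Borel set, and put $\delta=|\omega|-\ell^T(\omega)$. For a primitive vector $w\in\Z^2$, let $w^\perp=(-w_2,w_1)$ and
\[
A_w(x)=\int_0^1\chi_\omega(x+tw^\perp)\dd t .
\]
This is an average over a closed geodesic, so $A_w-\ell^T(\omega)$ is nonnegative, and its integral is $\delta$. The Fourier coefficients of $A_w$ are those of $\chi_\omega$ on $\Z w$, and vanish elsewhere. Consequently, for any $T\in(0,\infty]$,
\begin{equation}\label{coef}
|\hc(\xi)|\le\delta\qquad(\xi\in\Z^2\setminus\{0\}).
\end{equation}
In finite time there is a further constraint.

\begin{proposition}\label{sobolev}
If $1\le T<\infty$, then $\displaystyle E:=\sum_{\xi\ne0}\frac{|\hc(\xi)|^2}{\pi|\xi|}\le CT\delta^{3/2}$.
\end{proposition}

The exponent $3/2$ cannot be increased, as a disc of small area $\delta$ shows. To prove the proposition, take $(x,\theta)$ uniformly in $\T^2\times S^1$ and set
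\[
G(s)=\int_s^{s+T}\big(\chi_\omega(x+t\theta)-\ell^T(\omega)\big)\dd t,\qquad K(s)=\E[G(0)G(s)].
\]
The process $G$ is stationary and has mean $T\delta$. Its paths are $1$-Lipschitz with values in $[0,T]$. As in \cite{K}, we begin with Plancherel's formula, but we need all the correlations $K(s)$.

\begin{lemma}\label{cov}
For $s\in[0,T]$ we have $K(s)=(T-s)E+e(s)$, where
\[
|e(0)|+|e(T)|+\frac1T\int_0^T|e(s)|\dd s\le CT^2\delta^2 .
\]
\end{lemma}

\begin{proof}
Denoting the Bessel functions by $J_0$ and $J_1$, we have
\[
K(s)=T^2\delta^2+\sum_{\xi\ne0}|\hc(\xi)|^2\int_\R(T-|t-s|)_+\,J_0(2\pi|\xi|t)\dd t .
\]
The even function $\Psi(u)=u\int_0^uJ_1(v)v^{-1}\dd v$ satisfies $\Psi''=J_0$. Recall that $\int_0^\infty J_1(v)v^{-1}\dd v=1$ and $\int_u^\infty J_1(v)v^{-1}\dd v=O(u^{-3/2})$. Thus $\Psi(u)=|u|+R(u)$, with $R(0)=0$ and $|R(u)|\le C|u|^{-1/2}$. Two integrations by parts give the stated formula, with
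\[
e(s)=T^2\delta^2+r(s+T)-2r(s)+r(s-T),\qquad r(s)=\sum_{\xi\ne0}|\hc(\xi)|^2\,\frac{R(2\pi|\xi|s)}{(2\pi|\xi|)^2}.
\]
We have $r(0)=0$. By \eqref{coef} and the convergence of $\sum|\xi|^{-5/2}$, we also have $|r(s)|\le C\delta^2|s|^{-1/2}$. Since $T\ge1$, the bound follows.
\end{proof}

The next inequality uses the positivity of $G$. Its right-hand side is chosen so that the term $(T-s)E$ cancels. The quadratic form behind it is similar to Horn's copositive form \cite{HN}.

\begin{lemma}\label{third}
$\displaystyle\E[G(0)^3]\le864\int_0^T\big(K(0)-K(s)-K(T-s)+5K(T)\big)\dd s$.
\end{lemma}

\begin{proof}
Fix $s\in[0,T]$. For $j\in\Z$, put $z_{2j}=G(jT)$, $z_{2j+1}=G(jT+s)$, and
\[
y_j=z_{j-1}+z_{j+1},\qquad\mu_j=\min(z_{j-1},z_{j+1}),\qquad p_j=(z_j-y_j)_+ .
\]
For any expression $u_j$ formed from these variables, write $\langle u_j\rangle=\E u_0+\E u_1$. By stationarity, this bracket is invariant under a shift of the index. Therefore
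\[
\langle(z_j-y_j)^2\rangle=3\langle z_j^2\rangle-4\langle z_jz_{j+1}\rangle+2\langle z_{j-1}z_{j+1}\rangle .
\]
As the $z_j$ are nonnegative, $(y_j-z_j)_+^2\ge(z_{j-1}-z_j)_+^2+(z_{j+1}-z_j)_+^2$. Shifting the two terms separately, we get
\[
\langle(y_j-z_j)_+^2\rangle\ge\langle(z_j-\mu_j)_+^2\rangle\ge\langle z_j^2-2z_j\mu_j\rangle .
\]
Moreover,
\[
2z_j\mu_j\le2p_j\mu_j+2y_j\mu_j\le\tfrac12p_j^2+2\mu_j^2+2y_j\mu_j\le\tfrac12p_j^2+6z_{j-1}z_{j+1}.
\]
Since $p_j^2=(z_j-y_j)^2-(y_j-z_j)_+^2$, these three displays give
\begin{equation}\label{horn}
\E p_0^2\le\langle p_j^2\rangle\le4\langle z_j^2\rangle-8\langle z_jz_{j+1}\rangle+16\langle z_{j-1}z_{j+1}\rangle
=8\big(K(0)-K(s)-K(T-s)\big)+32K(T).
\end{equation}

Now consider one path, and let $g=G(0)$, so that $p_0=(g-G(s)-G(s-T))_+$. If $G(T)\ge g/3$, then $g^3\le3T\,G(0)G(T)$. Otherwise, since $G$ is $1$-Lipschitz, we have $g/3\le G(s)\le2g/3$ on a subset of $[0,T]$ of measure at least $g/3$. At each point of this subset, either $G(s-T)\ge g/6$ or $p_0\ge g/6$. In all cases,
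\[
g^3\le3T\,G(0)G(T)+108\int_0^T\big(p_0^2+G(s)G(s-T)\big)\dd s .
\]
We conclude by taking expectations and using \eqref{horn} and $K(T)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sobolev}]
The two lemmas give $\E[G(0)^3]\le CT^3\delta^2$. By the Cauchy--Schwarz inequality,
\[
K(0)\le\big(\E[G(0)]\,\E[G(0)^3]\big)^{1/2}\le CT^2\delta^{3/2}.
\]
Since $\delta\le1$, we obtain $TE=K(0)-e(0)\le CT^2\delta^{3/2}$.
\end{proof}

\begin{proof}[Proof of \ref{low}]
Fixing the last $d-2$ coordinates at those of the centre of a cell cuts out a planar checkerboard. This operation cannot decrease $\ell^T$, and one of the slices has area at most the original volume. So we may assume $d=2$. If $T<1$, we replace $T$ by a multiple lying in $[1,T+1]$.

Let $\omega$ realize $D=D_n^T(\eps)$. Then $\delta\le D$ and $\eps-D\le|\omega|\le\eps$. We may assume $D\le\eps/2$, so that $|\omega|(1-|\omega|)\ge\eps(1-\eps)/2$. Up to a phase, $\hc(\xi)$ is the normalized discrete Fourier transform of the colouring, multiplied by $\prod_{j=1}^2\frac{\sin(\pi\xi_j/n)}{\pi\xi_j/n}$. Parseval's formula on $(\Z/n\Z)^2$ thus gives
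\begin{equation}\label{mass}
\sum_{\xi\in(-n/2,n/2]^2,\ \xi\ne0}|\hc(\xi)|^2\ge(2/\pi)^4\,|\omega|(1-|\omega|)\ge c\,\eps(1-\eps).
\end{equation}
Hence $c\,\eps(1-\eps)/n\le E\le CTD^{3/2}$, which proves \ref{low}.
\end{proof}

\section{Outline of the proof of \ref{up}}\label{secout}

The construction rests on the following one-dimensional statement, proved in Appendix \ref{app}.

\begin{proposition}\label{profile}
Let $\alpha=1/(2\cdot10^6+3)$. For every $\rho\in(0,1/64]$, there are a function $\Phi\in C_c^\infty((-1,2))$ and a probability density $\lambda$ on $\R$ with the following properties. Put
\[
F=\Phi',\qquad\lambda^*(v)=\sup_{|v'-v|\le\rho}\lambda(v'),\qquad B(s,t_1)=16+\int_{t_1}^\infty F(s-t^2)\dd t .
\]
Then, with an absolute constant $C$, for all $s,t_1\in\R$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{pa} $|\Phi|\le2$, $|F|\le C\rho^{-1}$, $|F'|\le C\rho^{-2}$ and $\lambda\le\rho^{-1}$; moreover $\lambda^*$ vanishes outside $[0,1]$ and $\int\lambda^*\le3$;
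\item\label{pb} $B(s,t_1)\ge1$;
\item\label{pc} $\lambda^*(s-t^2)\le C\rho^\alpha B(s,t_1)^2$ whenever $t\ge t_1$ and $|t|\le\rho$;
\item\label{pd} $\displaystyle\int_{t_1}^\infty\frac{\lambda^*(s-t^2)}{|t|+h}\dd t\le C\log(1/h)\,B(s,t_1)^2$ whenever $0<h\le1/2$.
\end{enumerate}
\end{proposition}

\subsection{Sketch of the proof of \ref{up}}

\begin{enumerate}
\item We place the profile $F$ across a thin, nearly flat spherical cap. Along a line, the depth in the cap has the form $s-t^2$. A segment of fixed length cannot have both ends near $t=0$, so it sees essentially an integral over a half-line. By \ref{pb}, this integral is never very negative. It is large and positive for certain segments that graze the cap.
\item We add many randomly placed caps, with a small amplitude, to a constant close to $\eps$. This gives a grey level $q$. Every segment has a very small deficit for $q$, and a few segments have a large surplus.
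\item We turn grey into black and white by means of stripes. In each small block, the stripes are parallel to one of the caps, chosen with a weight given by $\lambda$. Stripes cause little error on the segments that cross them transversally. They cause a large error on nearly parallel segments, but by \ref{pc} these segments have a surplus that pays for it. The factor $\rho^\alpha$ is the source of the gain. Property \ref{pd} handles the rounding of the stripes to the grid.
\end{enumerate}

\subsection{Comparison with independent colourings}

Like \cite{K,HPT2,G}, we apply a concentration inequality to polynomially many segments. With independent cells, all segments of a given length have fluctuations of the same order. Our construction moves most of the variance onto a few segments and gives their errors the favourable sign.

Such a lack of symmetry is necessary. Take $d=2$, $T\ge1$, and a checkerboard as in \ref{up}. Lemma \ref{cov} and \eqref{mass} give $T\delta\sup G\ge K(0)\ge c/n$ for large $n$, with $c=c(\eps,T)$. Hence some geodesic has an excess $m_\g^T(\omega)-\eps$ of at least $cn^{-1/2+\kappa}$.

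\section{Preliminaries}\label{secpre}

In Sections \ref{secpre} and \ref{secup}, constants may depend on $d$, $\eps$ and $T$, and $n$ is large. Let $\tau=\min(T,1/10)$. A \emph{needle} is a geodesic segment $\g$ of length $|\g|\in[\tau,2\tau]$, and $\int_\g$ denotes integration with respect to arc length. Every geodesic segment of length at least $T$ splits into needles, so it suffices to study these.

Given a checkerboard $\omega$, let $\chi$ be the indicator function of the union of its black cells taken half-open, that is, of the form $\prod_j[i_j/n,(i_j+1)/n)$. Since $\chi\le\chi_\omega$, we may work with $\chi$ and with half-open cells.

\begin{lemma}\label{net}
There is a set $\cN$ of at most $n^C$ needles with the following property. For every needle $\g$, there is $\g'\in\cN$ such that $\big||\g|-|\g'|\big|\le1/n$ and $|\int_\g\chi-\int_{\g'}\chi|\le C/n$ for all checkerboards of order $n$.
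\end{lemma}

\begin{proof}
As in \cite{G}, we use the fact that the crossing times of parallel grid hyperplanes form an arithmetic progression. Write a needle as $u\mapsto x+u(y-x)$, with $u\in[0,1]$ and $x\in[0,1)^d$. Record $\lfloor n|\g|\rfloor$ and, for each $j$, the integers $\lfloor nx_j\rfloor$ and $\lfloor ny_j\rfloor$. If these two integers differ, record also the first and last jump times of $u\mapsto\lfloor n(x_j+u(y_j-x_j))\rfloor$, rounded down to multiples of $n^{-2}$.

There are at most $n^C$ records. If two needles have the same record, their corresponding jump times differ by at most $n^{-2}$. They therefore lie in the same cell for all $u$ outside a set of measure $C/n$. We keep one needle for each record.
\end{proof}

We shall use Bernstein's inequality: if the $X_i$ are independent and centred, with $|X_i|\le a$ and $\sum\E X_i^2\le V$, then
\begin{equation}\label{bern}
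\P\Big(\Big|\sum X_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2at/3}\Big).
\end{equation}

The parameters of the construction are
\[
\rho=n^{-1/10},\qquad b=n^{-2/3},\qquad N=n\rho^{\alpha/2},\qquad\eta=n^{-1/2}\rho^{\alpha/4},\qquad L=(\log n)^3,\qquad h=\frac1{Nb\rho}.
\]
Here $\rho$ is the thickness of the caps, $\eta$ their amplitude, $b$ the size of the blocks and $N$ the frequency of the stripes. We have
\begin{equation}\label{param}
\frac N{n^2}=\eta^2,\qquad\frac1N=\rho^{-\alpha}\eta^2,\qquad n^{-1/3}\le h\le\rho^2,\qquad b=o(\eta),\qquad b\rho^{-5}=n^{-1/6}.
\end{equation}
We fix $\Phi$, $F$ and $\lambda$ as in Proposition \ref{profile}. We also partition $\T^d$ into \emph{blocks} $Q$, which are boxes made of cells, with sides between $b$ and $3b$. The centre of $Q$ is denoted by $x_Q$.

\section{Proof of \ref{up}}\label{secup}

\subsection{One cap}

Let $z\in\T^d$ and $\nu\in S^{d-1}$. For $|y|<1/2$, define the depth
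\[
\sigma(z+y)=\rho^{-1}\,y\cdot\nu-|y|^2 .
\]
The \emph{cap} is the set $\cC=\{z+y\mid|y|\le1/4,\ -1\le\sigma(z+y)\le2\}$. On it we have $|y\cdot\nu|\le3\rho$. Fix a smooth function $\varphi:\R^d\to[0,1]$, equal to $1$ for $|y|\le1/8$ and supported in $\{|y|<1/4\}$. Let
\[
f(z+y)=\varphi(y)\,F(\sigma(z+y)),
\]
extended by zero to $\T^d$. This function is supported in $\cC$, and
\begin{equation}\label{fbounds}
|f|\le C\rho^{-1},\qquad|\nabla f|\le C\rho^{-3},\qquad\Big|\int_{\T^d}f\Big|\le C\rho^2 .
\end{equation}
For the last bound, write $F(\sigma)=\rho(1-2\rho\,y\cdot\nu)^{-1}\partial_\nu[\Phi(\sigma)]$, integrate by parts, and use $|\cC|\le C\rho$.

Let $\g$ be a needle that meets $\cC$. It stays within distance $1/4+1/5<1/2$ of $z$. By choosing its orientation and the origin of time, we can write it as $\g(t)=z+y(t)$, where $y(t)=y(0)+t\theta$, $|\theta|=1$, $t\in[t_1,t_2]$, and
\[
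\sigma(\g(t))=s-t^2,\qquad t_2\ge|t_1| .
\]
In particular $t_2\ge\tau/2$. We put
\[
U=\min\Big(1,\frac{2\rho}{|\theta\cdot\nu|}\Big),\qquad I=\Big\{t\in[t_1,t_2]\ \Big|\ |y(t)|\le\frac1{16}\Big\},\qquad\Omega(t)=\frac1{|t|+h}+\frac{\rho^{-\alpha}h}{(|t|+h)^2}.
\]
If $\g$ misses $\cC$, we put $U=0$ and $I=\emptyset$.

\begin{lemma}\label{onecap}
There is a constant $C_1$ such that $Z=\min(\int_\g f,C_1)$ and $H=\int_\g f-Z\ge0$ satisfy:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $|Z|\le C_1U$, and $H=0$ if $|\theta\cdot\nu|\ge2\rho$;
\item $\displaystyle\int_I\lambda^*(s-t^2)\,\Omega(t)\dd t\le C(U^2+H^2)\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\g$ meets $\cC$. For $0<a<a'\le\infty$, we have
\begin{equation}\label{far}
\Big|\int_a^{a'}F(s-t^2)\dd t\Big|\le\frac Ca,\qquad\int_a^\infty\frac{\lambda^*(s-t^2)}t\dd t\le\frac C{a^2}.
\end{equation}
The first bound is an integration by parts, based on $F(s-t^2)=-\frac1{2t}\frac{\mathrm d}{\mathrm dt}\Phi(s-t^2)$. The second follows from the substitution $v=s-t^2$. Also, since $h\le\rho^2$,
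\begin{equation}\label{omega}
\Omega(t)\le\frac2{|t|+h}\qquad\text{for }|t|\ge\rho .
\end{equation}

Suppose first that $|\theta\cdot\nu|\ge2\rho$. Differentiating $\sigma$ along $\g$ gives $-2t=\rho^{-1}\theta\cdot\nu-2\theta\cdot y(t)$. As $|y(t)|\le1/2$, we get $|t|\ge1/(2U)$ on $[t_1,t_2]$, and hence $t_1\ge1/(2U)$. By \eqref{far} and an integration by parts against $\varphi(y(t))$, we have $|\int_\g f|\le CU$. This gives (1) for $C_1$ large. Assertion (2) follows from \eqref{far} and \eqref{omega}.

Suppose now that $|\theta\cdot\nu|<2\rho$, so that $U=1$. The function $t\mapsto(\varphi(y(t))-\varphi(y(0)))/(2t)$ has bounded $C^1$ norm. Integrating by parts once more,
\[
\int_{t_1}^{t_2}\big(\varphi(y(t))-\varphi(y(0))\big)F(s-t^2)\dd t=O(1).
\]
Together with \eqref{far} on $[t_2,\infty)$, this yields
\[
\int_\g f=\varphi(y(0))\,B(s,t_1)+O(1).
\]
Thus $\int_\g f\ge-C$ by Proposition \ref{profile}\ref{pb}, and (1) holds for $C_1$ large.

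If $|y(0)|>1/8$, then $|t|\ge1/16$ on $I$, and (2) again follows from \eqref{far} and \eqref{omega}. If $|y(0)|\le1/8$, then $B(s,t_1)\le H+C$. In this case, Proposition \ref{profile}\ref{pd} and \eqref{omega} bound everything except the second term of $\Omega$ on $|t|\le\rho$. By Proposition \ref{profile}\ref{pc}, that part contributes at most
\[
CB(s,t_1)^2\int_\R\frac{h\dd t}{(|t|+h)^2}\le C(1+H^2).\qedhere
\]
\end{proof}

\subsection{Superposition of the caps}

Consider $\lceil L\rho^{-2}\rceil$ pairs $(z_i,\nu_i)$. The objects defined above for the $i$-th pair carry the index $i$. Let $w_i(x)=\lambda(\sigma_i(x))$ if $x$ is within distance $1/32$ of $z_i$, and $w_i(x)=0$ otherwise.

\begin{lemma}\label{caps}
The pairs can be chosen so that, for all $\g\in\cN$ and all blocks $Q$,
\[
\sum_iZ_i\ge-CL,\qquad\sum_iU_i^2\le L^2,\qquad\sum_iw_i(x_Q)\ge cL/\rho .
\]
\end{lemma}

\begin{proof}
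Choose the pairs independently and uniformly, and fix a needle with direction $\theta$. We have $\P(|\theta\cdot\nu_i|\le t)\le Ct$ for $t>0$. Given $\nu_i$, the needle meets $\cC_i$ with probability at most $C(|\theta\cdot\nu_i|+\rho)$, because $z_i$ must then lie in a bounded part of a slab of that width. Hence
\[
\E U_i^2\le C\,\E\frac{\rho^2}{|\theta\cdot\nu_i|+\rho}\le C\rho^2\log n .
\]
If $|\theta\cdot\nu_i|\ge2\rho$, then $\E[Z_i\mid\nu_i]=|\g|\int f_i=O(\rho^2)$ by Lemma \ref{onecap} and \eqref{fbounds}. The event that $|\theta\cdot\nu_i|<2\rho$ and $Z_i\ne0$ has probability $O(\rho^2)$. So $\E Z_i=O(\rho^2)$.

The sums $\sum Z_i$ and $\sum U_i^2$ thus have bounded terms, variances $O(L\log n)$, and means $O(L)$ and $O(L\log n)$ respectively. By \eqref{bern}, each deviates from its mean by more than $L$ with probability at most $2e^{-c(\log n)^2}$.

Next, consider a line parallel to $\nu_i$, at distance at most $1/64$ from $z_i$. Inside the ball of radius $1/32$ about $z_i$, the depth $\sigma_i$ takes all the values of $[0,1]$ on this line, and its derivative is at most $2/\rho$. Therefore $\E w_i(x_Q)\ge c\rho$. The variables $\rho w_i(x_Q)$ lie in $[0,1]$, and their sum has mean at least $cL$. By \eqref{bern}, this sum is less than half of its mean with probability at most $2e^{-cL}$.

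There are only polynomially many needles in $\cN$ and blocks, so a union bound ends the proof.
\end{proof}

We fix such pairs from now on. Define the grey level and the surplus of a needle by
\[
q=\eps-\eta L^2+\eta\sum_if_i,\qquad H(\g)=\sum_iH_i\ge0 .
\]
By \eqref{fbounds}, $|q-\eps|\le C\eta L\rho^{-3}=o(1)$, so $q$ takes its values in $(0,1)$. By \eqref{fbounds} and \eqref{param}, the oscillation of $q$ on a block is at most $C\eta Lb\rho^{-5}\le\eta$. Finally,
\begin{equation}\label{grey}
\int_{\T^d}q\le\eps-\eta L^2+C\eta L,\qquad\int_\g q\ge\eps|\g|-C\eta L^2+\eta H(\g)\quad(\g\in\cN).
\end{equation}

\subsection{Colouring of the cells}

\begin{construction}
The blocks are coloured independently. For a block $Q$, draw an index $i=i(Q)$ with probability proportional to $w_i(x_Q)$, and set
\[
\nu_Q=\rho\nabla\sigma_i(x_Q)=\nu_i-2\rho(x_Q-z_i).
\]
Independently, draw independent uniform variables $\Theta_k\in[0,1)$, $k\in\Z$. For $v\in[k,k+1)$, let $\Sigma_Q(v)=1$ if the fractional part of $v+\Theta_k$ is less than $q(x_Q)$, and $\Sigma_Q(v)=0$ otherwise. A cell of $Q$ with centre $x$ is black if and only if $\Sigma_Q(N\nu_Q\cdot(x-x_Q))=1$. Let $\omega$ be the resulting checkerboard.
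\end{construction}

Given $i(Q)$, each cell of $Q$ is black with probability exactly $q(x_Q)$. Fix $\g\in\cN$, with direction $\theta$. The variables
\[
X_Q=\int_{\g\cap Q}\big(\chi-q(x_Q)\big)
\]
are independent and centred, and $|X_Q|\le Cb$.

\begin{lemma}\label{block}
With $a=|\nu_Q\cdot\theta|$, we have
\[
\E[X_Q^2\mid i(Q)]\le C\left(\frac{Nb}{n^2(a+\rho h)}+\frac1{N^2(a+\rho h)^2}\right).
\]
\end{lemma}

\begin{proof}
Recall that $\rho h=1/(Nb)$. If $a\le\rho h$, the bound $|X_Q|\le Cb$ suffices. We therefore assume $Nab>1$.

The set $\g\cap Q$ is a single segment, which we parametrize by arc length. On it, $v(t)=N\nu_Q\cdot(\g(t)-x_Q)$ is affine with slope $\pm Na$. Let $\tilde v(t)$ be the same expression with $\g(t)$ replaced by the centre of its cell. Then $|\tilde v-v|\le CN/n\le1$.

Put $g_k=(\Sigma_Q-q(x_Q))\one_{[k,k+1)}$. This step function is bounded by $1$, has at most four jumps, and has integral zero. We have
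\[
X_Q=\sum_k\int g_k(\tilde v(t))\dd t .
\]
Given $i(Q)$, the terms are independent and centred, and at most $CNab$ of them are not identically zero.

The values $g_k(\tilde v(t))$ and $g_k(v(t))$ agree unless $v(t)$ is within $CN/n$ of a jump. This happens during a time at most $C/(na)$. Furthermore, $\int g_k(v(t))\dd t=0$ unless $[k,k+1)$ contains an endpoint of the range of $v$. For these at most two indices, the integral is at most $1/(Na)$ in absolute value. Summing the variances,
\[
\E[X_Q^2\mid i(Q)]\le C\left(\frac{Nab}{(na)^2}+\frac1{(Na)^2}\right).\qedhere
\]
\end{proof}

We can now compare the fluctuations along a needle with its surplus.

\begin{lemma}\label{variance}
$\displaystyle\sum_Q\E X_Q^2\le C\,\frac{\eta^2(L+H(\g))^2}{(\log n)^2}$.
\end{lemma}

\begin{proof}
For each block $Q$ met by $\g$, choose a subsegment $\g_Q\subset\g$ of length $b$ that meets $Q$. Each point of $\g$ belongs to at most $C$ of these subsegments.

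Let $i$ be such that $w_i(x_Q)>0$. On $\g_Q$, the depth $\sigma_i$ differs from $\sigma_i(x_Q)$ by at most $Cb/\rho\le\rho$, and the distance to $z_i$ is at most $1/16$. So $\g$ meets $\cC_i$, and in the parametrization attached to this cap, $\g_Q$ corresponds to an interval $I_{i,Q}\subset I_i$ of length $b$. For every $t\in I_{i,Q}$, Lemma \ref{caps} gives
\[
\P(i(Q)=i)\le\frac{C\rho}L\,\lambda^*(s_i-t^2).
\]
If $i(Q)=i$, then $a=\rho|\theta\cdot\nabla\sigma_i(x_Q)|=2\rho|t|+O(\rho b)$. Since $b=o(h)$, it follows that $a+\rho h\ge\rho(|t|+h)/2$. By Lemma \ref{block} and \eqref{param},
\[
\E[X_Q^2\mid i(Q)=i]\le\frac{Cb}\rho\left(\frac N{n^2}\,\frac1{|t|+h}+\frac1N\,\frac h{(|t|+h)^2}\right)=\frac{Cb\eta^2}\rho\,\Omega(t).
\]
Multiply the last two displays, average over $t\in I_{i,Q}$, and sum over $Q$ and $i$. With Lemma \ref{onecap}, we obtain
\[
\sum_Q\E X_Q^2\le\frac{C\eta^2}L\sum_i\int_{I_i}\lambda^*(s_i-t^2)\,\Omega(t)\dd t\le\frac{C\eta^2\log n}L\sum_i(U_i^2+H_i^2).
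\]
The last sum is at most $L^2+H(\g)^2$.
\end{proof}

\subsection{Conclusion}

By Lemma \ref{variance}, \eqref{bern} and $b\le\eta$,
\[
\P\Big(\sum_QX_Q\le-\eta\big(L+H(\g)\big)\Big)\le2e^{-c(\log n)^2}.
\]
Hence, with probability tending to $1$, every $\g\in\cN$ satisfies
\[
\int_\g\chi\ge\int_\g q-\eta-\eta\big(L+H(\g)\big)\ge\eps|\g|-C\eta L^2 .
\]
In the last step, the surplus in \eqref{grey} cancels the term $-\eta H(\g)$. By Lemma \ref{net}, the final bound extends to all needles, with a larger constant.

The volume $|\omega|=\sum_Q|\omega\cap Q|$ has mean at most $\int q+\eta\le\eps-\eta$. Its variance is at most $\sum_Q|Q|^2\le Cb^2=o(\eta^2)$. By Chebyshev's inequality, $|\omega|\le\eps$ with probability tending to $1$.

Choose $\omega$ with both properties. Splitting geodesics into needles, we find that for all $T'\ge T$,
\[
\ell^{T'}(\omega)\ge\eps-C\eta L^2=\eps-C(\log n)^6\,n^{-1/2-\alpha/40}.
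\]
Since $\alpha/40>10^{-8}$, this proves \ref{up}.\qed

\section{Proof of Theorem \ref{infinite}}\label{secinf}

Here $d=2$ and constants are absolute. For the lower bound, let $\omega$ realize $D=D_n^\infty(\eps)$. As before, we may assume $D\le\eps/2$. Then \eqref{coef} and \eqref{mass} give $n^2D^2\ge c\,\eps(1-\eps)$, which is enough.

For the upper bound, we first make the usual reduction to closed geodesics (compare \cite{HH}).

\begin{lemma}\label{closed}
Let $\omega$ be a checkerboard. If $\chi_\omega$ has average at least $l$ on every closed geodesic, then $\ell^\infty(\omega)\ge l$.
\end{lemma}

\begin{proof}
Take $T_k\to\infty$ and $\g_k$ with $m^{T_k}_{\g_k}(\omega)\to\ell^\infty(\omega)$. Along a subsequence, the directions $\theta_k$ converge to some $\theta$, and the normalized occupation measures converge weakly to a measure $\mu$ invariant under translation by $\R\theta$.

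If $\theta$ is not parallel to an axis, then $\mu$ does not charge the grid lines, so $\ell^\infty(\omega)=\mu(\omega)$. Moreover, $\mu$ is a mixture of uniform measures on closed geodesics. (For an irrational direction it is Lebesgue measure, which is such a mixture.) Thus $\mu(\omega)\ge l$.

Suppose that $\theta$ is, say, horizontal. If $\theta_k=\theta$, then $\g_k$ is closed and has period $1$. Otherwise $\g_k$ crosses $o(T_k)$ horizontal grid lines. Up to a time $o(T_k)$, it then consists of complete turns inside rows, and on each turn the black proportion is that of the row. In both cases, $m_{\g_k}^{T_k}(\omega)\ge l-o(1)$.
\end{proof}

We use Banaszczyk's vector balancing theorem in the form given by Bansal, Dadush, Garg and Lovett \cite{BDGL}. If $u_1,\dots,u_m$ are vectors of norm at most $r$ in a Euclidean space and $p\in[0,1]$, there are random variables $X_j\in\{0,1\}$ such that $V=\sum_j(X_j-p)u_j$ satisfies
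\begin{equation}\label{gs}
\E\,e^{a\cdot V}\le e^{Cr^2|a|^2}\qquad\text{for every vector }a.
\end{equation}
We apply it with weights, following the factorization method of \cite{MNT}.

Let $\Xi=\{\xi\in\Z^2\mid1\le|\xi_1|,|\xi_2|\le n^4\}$. To each cell $S$ we attach a vector $u_S$ of the real Euclidean space $\R^{2n}\oplus\mathbb C^\Xi$. The first $2n$ coordinates are indexed by the rows and columns. They equal $1/n$ for the row and the column of $S$, and $0$ otherwise. The coordinate of index $\xi$ is $\gcd(\xi_1,\xi_2)^{1/2}\,\widehat{\chi_S}(\xi)$. Since $|\widehat{\chi_S}(\xi)|\le\prod_j\min(1/n,1/|\xi_j|)$,
\[
|u_S|^2\le\frac2{n^2}+\sum_{k=1}^{n^4}k\Big(\sum_{j\ne0}\min\Big(\frac1n,\frac1{k|j|}\Big)^2\Big)^2\le\frac2{n^2}+\sum_{k=1}^{n^4}\frac{16}{kn^2}\le\frac{C\log n}{n^2}.
\]

Let $\Delta=C_2(\log n)^{3/2}/n$, with $C_2$ large. If $\eps\le\Delta$, the empty checkerboard suffices. Otherwise, apply \eqref{gs} with $p=\eps-\Delta$, and let $\omega$ be the union of the cells with $X_S=1$. The first $2n$ coordinates of $V$ are the black proportions of the rows and columns, minus $p$. The others are the numbers $\gcd(\xi_1,\xi_2)^{1/2}\hc(\xi)$.

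For a primitive $w$ with $w_1w_2\ne0$, set
\[
P_w(t)=\sum_{k:\ kw\in\Xi}\hc(kw)\,e^{2\pi ikt}.
\]
This real number has the form $a\cdot V$, with $|a|^2\le\sum_{0<|k|\le n^4}1/|k|\le C\log n$. It is zero unless $w\in\Xi$. By \eqref{gs} and a union bound, we can choose $\omega$ so that the first $2n$ coordinates of $V$, and all the $P_w(t)$ with $t\in n^{-10}\Z$, are at most $\Delta/2$ in absolute value. Since $|P_w'|\le Cn^8$, we get $|P_w|\le\Delta/2+Cn^{-2}$ everywhere.

For such $w$, the function $A_w$ of Section \ref{seclow} is continuous, because the geodesics are transverse to the grid lines. Its Fourier series converges absolutely, and
\[
\big|A_w(x)-|\omega|-P_w(w\cdot x)\big|\le\sum_{|k|>n^4/|w|_\infty}\frac{n^2}{k^2|w|_\infty}\le Cn^{-2}.
\]
Averaging over the rows gives $\big||\omega|-p\big|\le\Delta/2$. Hence $|\omega|\le\eps$ and $A_w\ge p-2\Delta$. A horizontal or vertical closed geodesic has average at least that of a row or column containing it, and so at least $p-\Delta/2$. By Lemma \ref{closed}, $\ell^\infty(\omega)\ge\eps-3\Delta$.\qed

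\appendix

\section{A one-dimensional problem}\label{app}

We prove Proposition \ref{profile}. Before smoothing, $\Phi$ is a sum of teeth, each made of an upward jump and a slow descent. Each tooth carries $J$ smaller teeth, whose height is $\beta$ times its own. We take
\[
\beta=10^{-3},\qquad J=2\cdot10^6 .
\]
The smallness of $\beta$ keeps the half-line integrals bounded below, whatever the value of $J$. The relation $J\beta^2=2$ doubles the sum of the squared jumps at each generation.

\begin{proof}[Proof of Proposition \ref{profile}]
\emph{Step 1: the construction.} Let $M\ge0$ be the largest integer such that $2^{-(J+3)M}\ge64\rho$. Then $2^{-M}\le C\rho^\alpha$. Consider the words $w$ of length $|w|\le M$ on the alphabet $\{1,\dots,J\}$, and call those of length $M$ \emph{leaves}. Define
\[
a_\emptyset=0,\quad r_\emptyset=1,\qquad r_{wj}=2^{-j-3}r_w,\quad a_{wj}=a_w+r_{wj},\qquad I_w=[a_w,a_w+r_w).
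\]
The intervals $I_{wj}$, $1\le j\le J$, are disjoint and contained in $(a_w,a_w+r_w/8)$. All the $r_w$ are at least $64\rho$.

Let $\psi(v)=\min(1,2-2v)$ on $[0,1)$, and $\psi=0$ elsewhere. Put
\[
\Phi_w(v)=\sum_{w'}\beta^{|w'|}\,\psi\Big(\frac{v-a_{w'}}{r_{w'}}\Big),
\]
where $w'$ runs over the words with prefix $w$, including $w$. Then $0\le\Phi_w\le2\beta^{|w|}\one_{I_w}$, and only the term $w'=w$ is present on $[a_w+r_w/8,\infty)$.

Let $\phi$ be a fixed smooth probability density on $[-1,1]$, rescaled to $[-\rho,\rho]$. We set $\Phi=\Phi_\emptyset*\phi$ and
\[
\lambda=\sum_{|w|=M}\frac{16}{J^Mr_w}\one_{[a_w+r_w/8,\ a_w+3r_w/16]},\qquad
\lambda^+=\sum_{|w|=M}\frac{16}{J^Mr_w}\one_{[a_w+r_w/16,\ a_w+r_w/4]}.
\]
These two functions have integrals $1$ and $3$. Since $2\rho\le r_w/16$,
\begin{equation}\label{plus}
\lambda^*(v)\le\lambda^+(v-x)\qquad\text{for }|x|\le\rho .
\end{equation}
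Property \ref{pa} follows.

\medskip
\emph{Step 2: truncated Abel integrals.} Fix $u\le s$. Put $k(v)=(s-v)^{-1/2}$, $\Delta_w=s-a_w$ and
\[
\mathcal A_w(s,u)=\int_{(-\infty,u)}k\dd\Phi_w .
\]
This vanishes if $a_w\ge u$. Call $w$ \emph{active} if $0<\Delta_w\le r_w/2$. The parent of an active word is active, and a word has at most one active child. For active $w$, let $P_w=\beta^{|w|}\Delta_w^{-1/2}$, and define
\[
S(s,u)=\sum_{w\text{ active},\ a_w<u}P_w .
\]
We claim that
\begin{equation}\label{abel}
|\mathcal A_\emptyset(s,u)-S(s,u)|\le\tfrac14S(s,u)+10 .
\end{equation}

First let $w$ be inactive with $a_w<u$, so that $\Delta_w>r_w/2$. With $u'=\min(u,a_w+r_w/4)$, we have
\[
\int_{(-\infty,u')}k\dd\Phi_w=k(u')\Phi_w(u'-)-\int_{a_w}^{u'}k'\Phi_w .
\]
Since $s-u'\ge\Delta_w/2$, both terms on the right lie in $[0,3\beta^{|w|}\Delta_w^{-1/2}]$. On $[u',u)$, the measure $\mathrm d\Phi_w$ has a density bounded by $2\beta^{|w|}r_w^{-1}\one_{I_w}$ in absolute value. This part contributes at most
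\[
\frac{4\beta^{|w|}}{r_w}\Big(\sqrt{\Delta_w}-\sqrt{(\Delta_w-r_w)_+}\Big)\le4\beta^{|w|}\Delta_w^{-1/2}.
\]
Thus $|\mathcal A_w|\le7\beta^{|w|}\Delta_w^{-1/2}$. In particular, \eqref{abel} holds when the empty word is inactive, because $S=0$ and $7\sqrt2<10$.

If moreover $u\notin I_w$ and $\Delta_w\ge2r_w$, then $|\mathcal A_w|=\int_{I_w}k'\Phi_w\le3\beta^{|w|}r_w\Delta_w^{-3/2}$. Combining the two bounds, every inactive $w$ with $a_w<u$ satisfies
\begin{equation}\label{inactive}
|\mathcal A_w|\le14\beta^{|w|}\Delta_w^{-1/2}\Big(\frac{r_w}{\Delta_w}+\one_{I_w}(u)\Big).
\end{equation}

Now let $w$ be active with $a_w<u$. Its own tooth contributes exactly $P_w$ to $\mathcal A_w$, since the descent does not begin before $s$. Consider its inactive children with $a_{wj}<u$. They satisfy
\begin{equation}\label{child}
r_{wj}<\Delta_w=\Delta_{wj}+r_{wj}<3\Delta_{wj}.
\end{equation}
As the $r_{wj}$ decrease geometrically, their sum over these children is at most $2\Delta_w$. At most one of the intervals $I_{wj}$ contains $u$. By \eqref{inactive}, the sum of $|\mathcal A_{wj}|$ over these children is at most
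\[
14\sqrt3\,(6+1)\,\beta P_w\le\tfrac14P_w .
\]
Summing along the chain of active words proves \eqref{abel}.

\medskip
\emph{Step 3: half-line integrals.} Define
\[
\mathcal R(s,t_1)=\begin{cases}\frac12\mathcal A_\emptyset(s,s-t_1^2)&\text{if }t_1\ge0,\\[2pt]
\mathcal A_\emptyset(s,s)-\frac12\mathcal A_\emptyset(s,s-t_1^2)&\text{if }t_1<0.\end{cases}
\]
Fubini's theorem and a change of variable on each side of $t=0$ give
\[
\int_{t_1}^\infty F(s-t^2)\dd t=\int\mathcal R(s-x,t_1)\,\phi(x)\dd x .
\]
Put $\tilde S(s,t_1)=S(s,s-(t_1)_+^2)$. The function $S(s,u)$ is nondecreasing in $u$, and $\frac34-\frac58=\frac18$. Hence \eqref{abel} gives $\mathcal R\ge\frac18\tilde S-15$ for both signs of $t_1$. It follows that, for each $(s,t_1)$, there is $x\in[-\rho,\rho]$ with
\[
B(s,t_1)\ge1+\tfrac18\tilde S(s-x,t_1).
\]
This proves \ref{pb}. In view of \eqref{plus}, it remains to prove \ref{pc} and \ref{pd} with $\lambda^+$ in place of $\lambda^*$, and with $1+S^2$ in place of $B^2$. Here $S=S(s,u)$ and $u=s-(t_1)_+^2$.

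\medskip
\emph{Step 4: proof of \ref{pc}.} Let $t\ge t_1$ and $|t|\le\rho$. Suppose that $s-t^2\in[a_w+r_w/16,a_w+r_w/4]$ for some leaf $w$; otherwise $\lambda^+(s-t^2)=0$. Then $w$ is active, and $a_w<s-t^2\le u$. Any active leaf with $a_w<u$ satisfies
\begin{equation}\label{leaf}
\frac{16}{J^Mr_w}=\frac{16\beta^{2M}}{2^Mr_w}\le8\cdot2^{-M}P_w^2\le C\rho^\alpha S^2 .
\end{equation}
The left-hand side is $\lambda^+(s-t^2)$, so \ref{pc} holds.

\medskip
\emph{Step 5: proof of \ref{pd}.} By symmetry, the integral is at most
\[
2\int_{(t_1)_+}^\infty\frac{\lambda^+(s-t^2)}{t+h}\dd t ,
\]
and only the leaves with $a_w<u$ contribute. At most one of them is active. If there is one, then $s\le1$, and by \eqref{leaf} its contribution is at most $CS^2\int_0^1(t+h)^{-1}\dd t\le CS^2\log(1/h)$.

We group the other leaves according to their shortest inactive prefix $w$, which satisfies $a_w<u$. The leaves with prefix $w$ carry a mass $3J^{-|w|}$ of $\lambda^+$. This mass lies in $[a_w,a_w+r_w/4]$, where $s-v\ge\Delta_w/2$. The substitution $v=s-t^2$ shows that it contributes at most $6J^{-|w|}/\Delta_w$.

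If the prefix is the empty word, this is at most $12$. Otherwise the prefix is a child of an active word $w'$ with $a_{w'}<u$. By \eqref{child}, all such children of $w'$ together contribute at most
\[
\frac{18J^{-|w'|}}{\Delta_{w'}}\le18P_{w'}^2 .
\]
Since $\sum P_{w'}^2\le S^2$, this proves \ref{pd}.
\end{proof}

\end{document}
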